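\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{thm*}{Theorem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\val}{\mathcal{V}}
\newcommand{\prob}{\mathcal{M}^1_+}
\newcommand{\adv}{\mathcal{A}_\varepsilon(\PP)}
\newcommand{\riskadv}{\mathcal{R}_{adv}^\varepsilon}

\title{A Short Proof of Strong Duality in the Adversarial Examples Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

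\begin{document}
\maketitle

\begin{abstract}
This paper revisits the zero-sum game between a randomized classifier and a randomized attacker. Meunier, Scetbon, Pinot, Atif and Chevaleyre proved that this game has no duality gap and that an optimal attack exists. We give a short proof of their theorem, with the same hypotheses and all of its conclusions. The optimal attack is obtained directly, as a linear functional lying below the adversarial risk. Beyond basic integration, we use only the Hahn--Banach and Riesz representation theorems. We need no minimax theorem, no topology on measures and no measurable selection.
\end{abstract}

\section{Introduction}

A small and well chosen change to an input can make an accurate classifier fail~\citep{biggio,szegedy}. Defending against such adversarial examples is a game, and both players may gain by randomizing. Meunier et al.~\citep[Theorem~1]{meunier} showed that once both do so, the order of play is irrelevant. Their theorem holds for every data distribution and requires no convexity of the loss, so it applies to neural networks under the $0/1$ loss.

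Their proof has three stages. It shows that the set of attacks is weakly compact, by applying Prokhorov's theorem to the attacked distributions and then to their couplings. It shows that the payoff is weakly upper semi-continuous. It then invokes Fan's minimax theorem~\citep{fan}. To read the result as a statement about the usual adversarial risk, they also use analytic sets and a measurable selection theorem. We ask two questions about this argument.

\medskip
\textbf{Q1:} Can the optimal attack be found without studying the topology of the set of attacks, and without a minimax theorem?

\textbf{A1:} Yes. In Section~\ref{sec:problem} we view the adversarial risk as a sublinear function of the loss. One application of the Hahn--Banach theorem gives a linear functional below it that charges every classifier at least the minimal adversarial risk. The measure representing this functional is the optimal attack (Proposition~\ref{prop:main}).

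\medskip
\textbf{Q2:} Do the other conclusions of the theorem need arguments of their own?

\textbf{A2:} No. As we explain in Section~\ref{sec:nash}, the same proposition gives the attacker's best responses and, with the players exchanged, the optimal classifier. The link with the usual adversarial risk comes with it.

\section{Attacks as Linear Functionals}
\label{sec:problem}

\subsection{A Two-Point Example}

The following game is a reduced form of the example in~\citep[Section~2.1]{meunier}. There is one data point, which the attacker moves to $a$ or to $b$. A loss is then a vector $f=(f(a),f(b))$, and its adversarial risk is $p(f)=\max(f(a),f(b))$. Take two classifiers with losses $(1,0)$ and $(0,1)$. Their mixtures form a segment $\cC$, on which the minimum of $p$ is $1/2$.

The linear functionals below $p$ are $f\mapsto sf(a)+(1-s)f(b)$ with $s\in[0,1]$. They are exactly the randomized attacks. The equilibrium attack $s=1/2$ is the one that stays at least $1/2$ on the whole of $\cC$. We will look for a functional with these two properties in the general game.

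\subsection{Setting}

We work in the setting of~\citep{meunier}. The inputs lie in a Polish metric space $(\cX,d)$ that is \emph{proper}, meaning that its closed balls are compact. The label set $\cY$ is finite and carries the discrete metric, so $\cZ:=\cX\times\cY$ is proper for the sum metric. We write $z=(x,y)$ for its points, and $\prob(\cdot)$ for the set of Borel probability measures on a space. We fix a data distribution $\PP\in\prob(\cZ)$, a budget $\varepsilon>0$ and a nonempty Polish space $\Theta$ of classifiers.

\begin{assump}[Loss]
\label{ass:loss}
For some $M>0$, the loss $l:\Theta\times\cZ\to[0,M]$ is Borel, and each $l(\theta,\cdot)$ is upper semi-continuous.
\end{assump}

A randomized classifier is a measure $\mu\in\prob(\Theta)$. Its adversarial risk is
\[
\riskadv(\mu):=\int\ \sup_{d(x,x')\le\varepsilon}\ \int l(\theta,(x',y))\,d\mu(\theta)\ d\PP(x,y).
\]

\begin{definition}[Randomized attacks]
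\label{def:attacks}
The set of allowed moves is
\[
D:=\{((x,y),(x',y'))\in\cZ^2\mid d(x,x')\le\varepsilon,\ y=y'\}.
\]
The set $\adv$ consists of the second marginals of the measures $\gamma\in\prob(D)$ whose first marginal is $\PP$.
\end{definition}

The set $\adv$ contains $\PP$, and it is convex because marginals depend linearly on $\gamma$.

\subsection{Sublinear Formulation of the Adversarial Risk}

We state the main step in a form that serves both players. Let $S$ and $T$ be proper metric spaces and let $\nu\in\prob(T)$. Let $\pi:S\to T$ be a continuous surjection under which compact sets have compact preimages. For the attacker, $S$ will be $D$, the map $\pi$ will send a move to its starting point, and $\nu$ will be $\PP$. For every bounded function $h:S\to\RR$, set
\[
p(h):=\inf\Big\{\int g\,d\nu\ \Big|\ g:T\to\RR\text{ bounded and Borel},\ h\le g\circ\pi\Big\}.
\]
This is the upper integral of the worst value of $h$ on each fiber of $\pi$. It requires no measurability of $h$.

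Since $\pi$ is onto, $\inf h\le p(h)\le\sup h$. The majorants $g$ can be added, multiplied by positive numbers and shifted by constants. Hence $p$ is sublinear, and $p(h-c)=p(h)-c$ for $c\in\RR$. Integrating $h\le g\circ\pi$ gives, for bounded Borel $h$,
\begin{equation}
\label{eq:easy}
\int h\,d\gamma\le p(h)\qquad\text{for all }\gamma\in\prob(S)\text{ with push-forward }\pi_\sharp\gamma=\nu.
\end{equation}

\begin{prop}
\label{prop:main}
Let $\cC$ be a nonempty convex set of upper semi-continuous functions $S\to[0,M]$, and let $v:=\inf_{f\in\cC}p(f)$. There exists $\gamma\in\prob(S)$ such that $\pi_\sharp\gamma=\nu$ and
\[
\int f\,d\gamma\ge v\qquad\text{for all }f\in\cC.
\]
\end{prop}

The proof, in Appendix~\ref{prv:main}, has two steps. We first choose a linear functional $\Lambda\le p$ with $\Lambda\ge v$ on $\cC$. We then take the measure $\gamma$ that represents $\Lambda$ on compactly supported continuous functions. On a discontinuous loss $f$ the two may disagree. However, upper semi-continuity forces $\int f\,d\gamma\ge\Lambda(f)$, which is the direction we need.

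\section{Strong Duality and Nash Equilibria}
\label{sec:nash}

\subsection{The Primal and Dual Games}

The classifier picks $\mu\in\prob(\Theta)$, the attacker picks $\QQ\in\adv$, and the classifier pays
\[
L(\mu,\QQ):=\iint l(\theta,z)\,d\mu(\theta)\,d\QQ(z).
\]
Let $\val:=\inf_\mu\sup_\QQ L(\mu,\QQ)$ be the value when the classifier moves first. By Fubini's theorem, $L(\mu,\QQ)$ is the $\mu$-average of $L(\delta_\theta,\QQ)$. An attacker who moves first and plays $\QQ$ therefore secures
\begin{equation}
\label{eq:weak}
\inf_{\theta}L(\delta_\theta,\QQ)=\inf_\mu L(\mu,\QQ)\le\val .
\end{equation}

\subsection{Existence of Equilibria}

The theorem says that some attack turns this inequality into an equality.

\begin{thm}[{Meunier et al.~\citep[Theorem~1]{meunier}}]
\label{thm:main}
Under Assumption~\ref{ass:loss},
\begin{equation}
\label{eq:duality}
\inf_{\mu\in\prob(\Theta)}\ \max_{\QQ\in\adv}L(\mu,\QQ)=\max_{\QQ\in\adv}\ \inf_{\mu\in\prob(\Theta)}L(\mu,\QQ),
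\end{equation}
and the maxima on both sides are attained. If in addition $\Theta$ is compact and each $l(\cdot,z)$ is lower semi-continuous, then the infima on both sides are attained.
\end{thm}

The proof, in Appendix~\ref{prv:thm}, applies Proposition~\ref{prop:main} three times. When $\cC$ contains the loss of one classifier, we get a best response. When it contains the losses of all classifiers, we get~\eqref{eq:duality}. When $S=\Theta$ and $T$ is a point, we get an optimal classifier.

We also recover the identity in~\citep[Proposition~2]{meunier} and the equilibria of~\citep[Corollary~1]{meunier}. For the approximate equilibria, finite mixtures suffice.

\begin{corollary}
\label{cor:nash}
Let Assumption~\ref{ass:loss} hold and let $\QQ^*$ attain the right-hand side of~\eqref{eq:duality}.
\begin{enumerate}
\item For every $\mu$, the integrand defining $\riskadv(\mu)$ is Borel and $\riskadv(\mu)=\max_{\QQ\in\adv}L(\mu,\QQ)$.
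\item For every $\delta>0$, some finitely supported $\mu_\delta$ forms a $\delta$-approximate Nash equilibrium with $\QQ^*$, that is, $\riskadv(\mu_\delta)\le\inf_\mu L(\mu,\QQ^*)+\delta$.
\item If $\mu^*$ attains the left-hand side of~\eqref{eq:duality}, then $(\mu^*,\QQ^*)$ is a Nash equilibrium.
\end{enumerate}
\end{corollary}

\section{Related Work and Discussion}

\textbf{The Original Proof.}
Table~\ref{tab:compare} compares the two arguments. They share two elementary facts about semi-continuous functions (Lemmas~\ref{lem:fatou} and~\ref{lem:approx}), which appear in~\citep{meunier} as Lemma~2 and in the proof of Lemma~3. The tightness estimates and the extraction of a limiting coupling are replaced by one observation: $g\circ\pi$ has compact support whenever $g$ does. Our use of the Riesz theorem is in a sense unavoidable, since Theorem~\ref{thm:main} itself implies it on compact metric spaces (Appendix~\ref{sec:extra}). On the other hand, the Hahn--Banach step is not constructive. We also do not recover the weak compactness of $\adv$ or the existence of deterministic best responses, which are proved in~\citep{meunier} but are not part of the theorem.

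\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Conclusion} & \textbf{Argument in~\citep{meunier}} & \textbf{Argument here}\\
\midrule
Best responses exist & Prokhorov's theorem, weak semi-continuity & Proposition~\ref{prop:main}, one loss\\
No gap, optimal attack & The above and Fan's theorem & Proposition~\ref{prop:main}, all losses\\
Optimal classifier & Not written out & Proposition~\ref{prop:main} on $\Theta$\\
Link with $\riskadv$ & Analytic sets, measurable selection & First row and definition of $p$\\
\bottomrule
\end{tabular}
\caption{What each conclusion rests on.}
\label{tab:compare}
\end{table}

\textbf{Hahn--Banach Methods.}
Both steps of our proof are classical ideas, and the contribution is the short route they give to Theorem~\ref{thm:main}. The first step is a case of the Mazur--Orlicz theorem~\citep{mazur}, which we reprove with an auxiliary sublinear functional in the manner of Pt\'ak~\citep{ptak}. K\"onig~\citep{konig} and Simons~\citep{simons} derive minimax theorems from results of this kind. Building a measure with prescribed marginals from a dominated functional is the method of Strassen~\citep{strassen}. Kellerer~\citep{kellerer} and Edwards~\citep{edwards} use it for Kantorovich duality, and these works are the closest to ours in technique. When $T$ is a point, Proposition~\ref{prop:main} is essentially Glicksberg's minimax theorem for semi-continuous payoffs~\citep{glicksberg}.

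\textbf{Distributionally Robust Optimization.}
Shafiee et al.~\citep{shafiee} prove minimax theorems over optimal transport balls. Like~\citep{meunier}, they first establish weak compactness of the ball and semi-continuity of the payoff. Elementary proofs of general minimax theorems, such as Komiya's~\citep{komiya}, leave these two verifications in place. Blanchet and Murthy~\citep{blanchet} and Zhang, Yang and Gao~\citep{zhang} dualize the attacker's problem for one fixed loss. The short proof in~\citep{zhang} assumes an interchangeability principle, the analogue of Corollary~\ref{cor:nash}(1).

\textbf{Adversarial Minimax Theorems.}
Pydi and Jog~\citep{pydi} treat the binary $0/1$ loss through a generalization of Strassen's theorem. Frank and Niles-Weed~\citep{frank} treat binary surrogate losses through Fenchel--Rockafellar duality. They also characterize attacks on $\RR^d$ as the measures dominated by the adversarial risk on bounded continuous functions, which is the viewpoint taken here. Garc\'ia Trillos, Jacobs and Kim~\citep{trillos} treat the multiclass problem through multimarginal optimal transport. In these minimax theorems the learner ranges over all measurable classifiers, whereas Theorem~\ref{thm:main} concerns a prescribed family $\Theta$ and a general loss.

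\newpage
\appendix
\section*{Supplementary material}

\section{Notations}

We abbreviate upper and lower semi-continuous to u.s.c.\ and l.s.c. The space of real continuous functions with compact support on $S$ is $C_c(S)$. A real-valued function $q$ on a real vector space is \emph{sublinear} if $q(h+h')\le q(h)+q(h')$ and $q(th)=tq(h)$ for all $h,h'$ and all $t\ge0$. A linear functional on a space of functions is \emph{positive} if it is nonnegative on nonnegative functions.

\section{Useful Lemmas}

Both lemmas are standard.

\begin{lemma}
\label{lem:fatou}
Let $(\Omega,m)$ be a probability space and $S$ a metric space. If $F:\Omega\times S\to[0,M]$ is measurable in its first variable and u.s.c.\ in its second, then $s\mapsto\int F(\cdot,s)\,dm$ is u.s.c.
\end{lemma}

\begin{proof}
Let $s_n\to s$. By Fatou's lemma for $M-F$, we have
$\limsup_n\int F(\cdot,s_n)\,dm\le\int\limsup_nF(\cdot,s_n)\,dm\le\int F(\cdot,s)\,dm$.
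\end{proof}

\begin{lemma}
\label{lem:approx}
On a proper metric space $(S,\rho)$, every l.s.c.\ function $h:S\to[0,M]$ is the pointwise limit of a nondecreasing sequence of nonnegative functions in $C_c(S)$.
\end{lemma}

\begin{proof}
Fix $s_0\in S$ and put $\varphi_n(s):=\min\{(n-\rho(s,s_0))_+,\ \inf_{u\in S}[h(u)+n\rho(s,u)]\}$. This function is Lipschitz with bounded support, and $0\le\varphi_n\le\varphi_{n+1}\le h$. If $t<h(s)$, then $h>t$ on a ball of some radius $r>0$ around $s$. So $\varphi_n(s)\ge\min\{n-\rho(s,s_0),\,t,\,nr\}$, which equals $t$ for large $n$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{prv:main}

We rely on the following two textbook results.

\begin{thm*}[{Hahn--Banach~\citep[Theorem~5.6]{folland}}]
For every sublinear function $q$ on a real vector space, there is a linear functional $\Lambda$ on that space with $\Lambda\le q$.
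\end{thm*}

\begin{thm*}[{Riesz~\citep[Theorems~7.2 and~7.8]{folland}}]
Let $S$ be a proper metric space and $\Lambda$ a positive linear functional on $C_c(S)$. There is exactly one Borel measure $\gamma$ on $S$ with $\int\varphi\,d\gamma=\Lambda(\varphi)$ for all $\varphi\in C_c(S)$.
\end{thm*}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Step 1: the functional.} Since $\cC$ is convex, $\cN:=\{t(f-v)\mid t\ge0,\ f\in\cC\}$ is a convex cone containing $0$. By the definition of $v$, we have $p\ge0$ on $\cN$. For bounded $h:S\to\RR$, put
\[
q(h):=\inf_{k\in\cN}p(h+k)\ \le\ p(h).
\]
This is finite, because $p(h+k)\ge p(k)-p(-h)\ge-p(-h)$. It is sublinear, because $p$ is sublinear and $\cN$ is a convex cone. The Hahn--Banach theorem gives a linear $\Lambda\le q$ on the bounded functions on $S$. Then:
\begin{itemize}
\item[(a)] $\Lambda$ is positive, since $\Lambda(-h)\le p(-h)\le0$ for $h\ge0$.
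\item[(b)] $\Lambda(g\circ\pi)=\int g\,d\nu$ for bounded Borel $g$, since $\pm\Lambda(g\circ\pi)\le p(\pm g\circ\pi)\le\pm\int g\,d\nu$. In particular $\Lambda(1)=1$.
\item[(c)] $\Lambda(f)\ge v$ for $f\in\cC$, since the choice $k=f-v$ gives $\Lambda(v-f)\le q(v-f)\le p(0)=0$.
\end{itemize}

\emph{Step 2: the measure.} By (a) and the Riesz theorem, a Borel measure $\gamma$ represents $\Lambda$ on $C_c(S)$. If $g\in C_c(T)$, then $g\circ\pi\in C_c(S)$, so (b) gives $\int g\circ\pi\,d\gamma=\int g\,d\nu$. By uniqueness in the Riesz theorem on $T$, we get $\pi_\sharp\gamma=\nu$. In particular $\gamma$ is a probability measure.

Let $f\in\cC$. Lemma~\ref{lem:approx} gives nonnegative $\varphi_n\in C_c(S)$ increasing to $M-f$. By monotone convergence, (a) and (c),
\[
M-\int f\,d\gamma=\lim_n\Lambda(\varphi_n)\le\Lambda(M-f)\le M-v.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
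\label{prv:thm}

\begin{proof}
Take $S=D$, $T=\cZ$, $\nu=\PP$ and $\pi(z,z')=z$. The set $D$ is closed in $\cZ^2$, hence proper. The map $\pi$ is continuous, and it is onto because $(z,z)\in D$. The preimage of a compact set is closed and bounded, hence compact. For $\mu\in\prob(\Theta)$, define $f_\mu:D\to[0,M]$ by
\[
f_\mu(z,z'):=\int l(\theta,z')\,d\mu(\theta).
\]
It is u.s.c.\ by Lemma~\ref{lem:fatou}. The attacks $\QQ\in\adv$ are the second marginals of the $\gamma\in\prob(D)$ with $\pi_\sharp\gamma=\PP$, and for such a pair $L(\mu,\QQ)=\int f_\mu\,d\gamma$.

\emph{Best responses.} By~\eqref{eq:easy}, every attack satisfies $L(\mu,\QQ)\le p(f_\mu)$. Proposition~\ref{prop:main} with $\cC=\{f_\mu\}$ gives an attack that reaches this bound. Thus
\begin{equation}
\label{eq:br}
\max_{\QQ\in\adv}L(\mu,\QQ)=p(f_\mu).
\end{equation}

\emph{Strong duality.} The set $\cC=\{f_\mu\mid\mu\in\prob(\Theta)\}$ is convex, and $\inf_\cC p=\val$ by~\eqref{eq:br}. Proposition~\ref{prop:main} gives $\QQ^*\in\adv$ with $L(\mu,\QQ^*)\ge\val$ for all $\mu$. Together with~\eqref{eq:weak}, this proves~\eqref{eq:duality} and shows that $\QQ^*$ attains its right-hand side.

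\emph{The infima.} Suppose that $\Theta$ is compact and each $l(\cdot,z)$ is l.s.c. The functions $h_\QQ(\theta):=M-L(\delta_\theta,\QQ)$, for $\QQ\in\adv$, take values in $[0,M]$ and form a convex set. They are u.s.c.\ by Lemma~\ref{lem:fatou}, and $\sup h_\QQ\ge M-\val$ by~\eqref{eq:weak}. Apply Proposition~\ref{prop:main} to this set, with $S=\Theta$ and $T$ a single point, in which case $p(h)=\sup h$. We obtain $\mu^*\in\prob(\Theta)$ with
\[
M-L(\mu^*,\QQ)=\int h_\QQ\,d\mu^*\ge M-\val\qquad\text{for all }\QQ\in\adv.
\]
So $\mu^*$ attains the infimum on the left of~\eqref{eq:duality}. For each $\QQ$, the u.s.c.\ function $h_\QQ$ has a maximizer $\theta$ on the compact set $\Theta$, and by~\eqref{eq:weak} the measure $\delta_\theta$ attains the infimum on the right.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nash}}

\begin{proof}
We take $S=D$, $T=\cZ$ and $\nu=\PP$ as above.

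(1) The integrand is $g_\mu(z):=\sup_{\pi^{-1}(z)}f_\mu$. This supremum is attained, because the fiber is compact and $f_\mu$ is u.s.c. Hence $\{g_\mu\ge t\}=\pi(\{f_\mu\ge t\})$. The closed set $\{f_\mu\ge t\}$ is a countable union of compact sets, and so is its image. Thus $g_\mu$ is Borel. It is the smallest $g$ with $f_\mu\le g\circ\pi$, so $p(f_\mu)=\int g_\mu\,d\PP=\riskadv(\mu)$. Now use~\eqref{eq:br}.

(2) Let $\cC$ be the convex set of the $f_\mu$ with $\mu$ finitely supported, and let $v=\inf_\cC p$. Proposition~\ref{prop:main} gives an attack $\QQ$ with $L(\delta_\theta,\QQ)\ge v$ for all $\theta$, so $v\le\val$ by~\eqref{eq:weak}. Some finitely supported $\mu_\delta$ therefore satisfies $\riskadv(\mu_\delta)=p(f_{\mu_\delta})\le\val+\delta$, and $\val=\inf_\mu L(\mu,\QQ^*)$.

(3) For all $\mu$ and $\QQ$ we have $L(\mu^*,\QQ)\le\val\le L(\mu,\QQ^*)$, so $(\mu^*,\QQ^*)$ is a saddle point of $L$.
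\end{proof}

\section{Additional Result: Recovering the Riesz Theorem}
\label{sec:extra}

This section is not used in the proofs above. Let $\cX$ be a compact metric space and $\Lambda$ a positive linear functional on $C(\cX)$ with $\Lambda(1)=1$. We deduce from Theorem~\ref{thm:main} that a measure represents $\Lambda$.

Take one label, any $\PP$, and $\varepsilon>\operatorname{diam}\cX$, so that $\adv=\prob(\cX)$. Let $\Theta$ be the closed unit ball of $C(\cX)$, which is Polish. The loss $l(\theta,x):=2+\theta(x)-\Lambda(\theta)$ is continuous with values in $[0,4]$. If $\bar\theta\in C(\cX)$ is the Bochner mean of $\mu\in\prob(\Theta)$, then
\[
\max_\QQ L(\mu,\QQ)=2+\max\bar\theta-\Lambda(\bar\theta)\ge2 .
\]
Theorem~\ref{thm:main} thus gives $\QQ^*$ with $\int\theta\,d\QQ^*\ge\Lambda(\theta)$ for all $\theta\in\Theta$. Replacing $\theta$ by $-\theta$ gives equality.

\end{document}
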